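# Learning on Graph with Implicit Laplacian Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Zhang proposed $\mathbf K$-scaling, a normalization of the graph Laplacian that equalizes the diagonal of the kernel. We ask what happens when $\mathbf K$-scaling is repeated, and find that its limit describes *unnormalized* label propagation. On every connected weighted graph, the iteration converges to a unique scaling, indexed by a label rate. When labels are placed at random at that rate, every entry of the mean label propagation operator is at least $1/e$ times the corresponding entry of the normalized smoother, and at most twice an average of such entries over other rates. The constant $1/e$ is optimal. This gives upper and lower bounds on the learning curve for each graph and each labeling. We also prove that label propagation, with no tuning, satisfies the Ando–Zhang normalized cut bound for all scalings at once, including those that depend on the unknown labels.

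## 1 Introduction

A learning method based on the graph Laplacian $\mathcal L$ must fix a normalization. Ando and Zhang [1] (see also [8]) studied this choice through a generalization bound that involves a normalized cut. Suppose that a graph on $m$ nodes has $q$ well separated pure components, the smallest of size $m_1$, and that $n$ nodes are labeled. Without normalization, their bounds have order $\sqrt{q/n}$ or $m/(nm_1)$. If each node is scaled by the size of its component, the order improves to $q/n$.

Since these sizes are unknown, they proposed the scaling factors $\mathbf S_j=1/(\alpha\mathbf I+\mathcal L)^{-1}(j,j)$, called $\mathbf K$-scaling, and justified them when the cut is nearly zero. This rule takes a uniform node weight $\alpha$ and returns nonuniform node weights. It is natural to feed them back in:

$$\mathbf S_j\ \leftarrow\ \frac{\beta}{(\mathbf S+\mathcal L)^{-1}(j,j)}\qquad(j=1,\dots,m),\tag{1}$$

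where $\beta<1$ sets the overall scale. Does this converge, and what does the limit mean for learning? We show that the limit is the normalization implicit in the unnormalized label propagation method of [19] when a fraction $\beta$ of the nodes is labeled.

Existing analyses of label propagation give upper bounds or treat special graphs. The online bounds of [6, 7] add a resistance covering number to a cut term, using one cover diameter for the whole graph. The bound of [13] uses edge weights between distance layers around the labeled set. The analysis of [3] locates the critical label rate on random geometric graphs. The bound of [1, 8] was recently applied to augmentation graphs in [10], where the fast rate again requires components of comparable size. We know of no earlier two-sided estimate of the learning curve by a deterministic kernel that holds on all weighted graphs.

Two other lines of work are close to ours. First, the roots of a random spanning forest form a determinantal point process, and averaging over forests gives Laplacian smoothing [2, 12]. For general kernels, interpolation from a determinantal sample likewise averages to ridge regression [5, 14]. We use these identities, but they do not describe independently placed labels. Second, self-consistent equations like the fixed point of (1) go back to the coherent potential approximation in physics [15]. A rigorous version for random row sampling appears in [9]. It requires all leverage scores to be smaller than the sampling rate by a logarithmic factor, which excludes interpolation.

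The paper has two parts. In Section 3 we construct the limit of (1) and compare it with label propagation entry by entry, assuming only that the graph is connected. In Section 4 we show that label propagation attains the cut bound of the best scaling without having to find that scaling. Combining the two parts gives an explicit normalized method that keeps this guarantee under label noise, up to a logarithmic factor.

## 2 Transductive Learning Model

Let $G$ be a connected undirected graph on $V=\{1,\dots,m\}$, $m\ge2$, with weights $w_{i,j}\ge0$ and no loops. Its degree matrix is $\mathbf D=\mathrm{diag}(\deg_j)$, and its Laplacian is $\mathcal L=\mathbf D-\mathbf W$. A *scaling* is a positive diagonal matrix $\mathbf S$, and $\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$. We write $\mathbf A(j,i)$ for a matrix entry, $\mathbf A[U]$ for a principal submatrix, and $\mathbf I_U$ for the diagonal indicator matrix of $U$. Empty determinants equal one.

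The labels $y_j\in\{1,\dots,K\}$ are fixed, and $\mathbf Y(j,k)=I(y_j=k)$. For nonempty $Z\subseteq V$, let $\mathbf H_Zg$ be the unique vector $x$ with $x=g$ on $Z$ and $\mathcal Lx=0$ off $Z$. *Label propagation* computes $\hat f(Z)=\mathbf H_Z\mathbf Y$ and predicts a class with the largest score. It is the limit of the least squares method of [1] with $\mathbf S=\mathbf I$ as both regularization parameters tend to zero.

Consider the random walk that moves from $v$ to $v'$ with probability $w_{v,v'}/\deg_v$. Then $\mathbf H_Z(j,i)$ is the probability that the walk from $j$ first meets $Z$ at $i$ [19]. Put $\mathbf H_\emptyset=0$, and define the *soft error*

$$\varepsilon_j(Z)=\sum_{i:\,y_i\ne y_j}\mathbf H_Z(j,i).$$

For nonempty $Z$, this is half the $\ell_1$ distance between the score vector of node $j$ and its true label vector. The classification error satisfies $\mathbf{err}(\hat f_j(Z),y_j)\le2\varepsilon_j(Z)$, however ties are broken.

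We use two sampling models. The set $Z_n$ is a uniform subset of size $n$, as in [1]. The set $Z_\beta$ contains each node independently with probability $\beta$. For the latter, define

$$\bar{\mathbf H}_\beta=\mathbf E\,\mathbf H_{Z_\beta},\qquad \bar\varepsilon(\beta)=\frac1m\sum_j\mathbf E\,\varepsilon_j(Z_\beta).$$

We call $\bar\varepsilon$ the *learning curve*.

## 3 Balanced Normalization

### 3.1 The limit of K-scaling

For a scaling $\mathbf S$, consider the kernel and the smoother

$$\mathbf K=(\mathbf I+\mathcal L_{\mathbf S})^{-1}=\mathbf S^{1/2}(\mathbf S+\mathcal L)^{-1}\mathbf S^{1/2},\qquad \mathbf M=\mathbf S^{-1/2}\mathbf K\mathbf S^{1/2}=(\mathbf S+\mathcal L)^{-1}\mathbf S .$$

The matrix $\mathbf M$ is the absorption matrix of a partially absorbing random walk [17].

**Definition 1** *A scaling is $\beta$-balanced if $\mathbf K(j,j)=\beta$ for all $j$. Equivalently, it is a fixed point of (1).*

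We need the following facts about the roots of a random spanning forest. They are essentially known [2, 12, 14], and Appendix A gives a short proof.

**Lemma 1** *For any scaling $\mathbf S$, the formula*

$$\mathbf P(R=U)=\frac{\det\mathcal L[V\setminus U]\ \prod_{j\in U}\mathbf S_j}{\det(\mathbf S+\mathcal L)}$$

*defines a random set $R$ whose possible values are exactly the nonempty subsets of $V$. For every $U$,*

$$\mathbf P(R\cap U=\emptyset)=\det(\mathbf I-\mathbf K)[U].$$

*Moreover, $\mathbf E\,\mathbf H_R=\mathbf M$.*

In particular, $\mathbf P(i\in R)=\mathbf K(i,i)$, the rows of $\mathbf M$ sum to one, and $0\le\mathbf M(j,i)\le\mathbf K(i,i)$.

**Theorem 1** *For each $\beta\in(1/m,1)$, there is a unique $\beta$-balanced scaling $\mathbf S$, and (1) converges to it from every initial scaling. Denote its kernel and smoother by $\mathbf K_\beta$ and $\mathbf M_\beta$. Then*

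$$(2\beta-1)\deg_j\le(1-\beta)\mathbf S_j\le\beta\deg_j.\tag{2}$$

*As $\beta\downarrow1/m$, we have $\mathbf M_\beta\to\mathbf 1\mathbf 1^T/m$ and $\mathbf S_i/\mathbf S_j\to1$ for all $i,j$.*

**Proof** We use the usual moment matching argument for exponential families. Write $\mathbf S_j=e^{x_j}$ and

$$F(x)=\ln\sum_{U\ne\emptyset}\det\mathcal L[V\setminus U]\ \exp\langle x,\mathbf 1_U-\beta\mathbf 1\rangle .$$

By Lemma 1, $\partial F/\partial x_j=\mathbf K(j,j)-\beta$, and the Hessian is the covariance matrix of $\mathbf 1_R$. The convex hull of the vectors $\mathbf 1_U$ is $\{z\in[0,1]^m:\sum_j z_j\ge1\}$, which contains $\beta\mathbf 1$ in its interior. Hence $F$ is strictly convex and tends to infinity with $\|x\|$. It therefore has exactly one critical point, which gives the balanced scaling $\mathbf S^*$.

Let $\Phi$ be the map in (1). We have

$$\Phi(\mathbf S)_j=\beta\min\{x^T(\mathbf S+\mathcal L)x:\ x_j=1\}.$$

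Thus $\Phi$ is continuous and monotone. It satisfies $\Phi(c\mathbf S)\ge c\Phi(\mathbf S)$ for $0<c\le1$, and the reverse inequality for $c\ge1$. Any initial scaling lies between $c\mathbf S^*$ and $c^{-1}\mathbf S^*$ for some $c\in(0,1]$. The iterates from $c\mathbf S^*$ increase and stay below $\mathbf S^*$. Those from $c^{-1}\mathbf S^*$ decrease and stay above it. Both limits are positive fixed points, so both equal $\mathbf S^*$, and convergence follows by monotonicity.

The $(j,j)$ entry of $(\mathbf S+\mathcal L)\mathbf M_\beta=\mathbf S$ reads

$$(1-\beta)\mathbf S_j=\beta\deg_j-\sum_{v\ne j}w_{j,v}\mathbf M_\beta(v,j).$$

Off-diagonal entries of $\mathbf M_\beta$ lie in $[0,1-\beta]$, which gives (2).

Finally, $|R|\ge1$ and $\mathbf E|R|=\beta m$. So as $\beta\downarrow1/m$, we get $\mathbf P(|R|\ge2)\to0$ and $\mathbf P(R=\{i\})\to1/m$. Hence $\mathbf M_\beta=\mathbf E\,\mathbf H_R\to\mathbf 1\mathbf 1^T/m$, and $\mathbf S_i/\mathbf S_j=\mathbf M_\beta(j,i)/\mathbf M_\beta(i,j)\to1$. ■

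The theorem connects the three scalings compared in [1]. Up to a common factor, the balanced scaling tends to $\mathbf I$ as $\beta\downarrow1/m$ and to $\mathbf D$ as $\beta\uparrow1$. The first step of (1) from $\alpha\mathbf I$ is $\mathbf K$-scaling. The iteration resembles the one for Lewis weights [4].

We extend the definition by setting $\mathbf M_1=\mathbf I$, and $\mathbf M_t=\mathbf 1\mathbf 1^T/m$ for $0<t\le1/m$.

### 3.2 Comparison with label propagation

The following is our main result.

**Theorem 2** *Let $\beta\in(1/m,1)$, and define*

$$\eta_i=\frac{\sum_{v\ne i}\mathbf K_\beta(v,i)^2}{\beta(1-\beta)},\qquad a_r=\beta^3r^2(1-\beta)^{r-1}\quad(r=1,2,\dots).$$

*Then $\eta_i\le1$ and $\sum_ra_r=2-\beta$. For all nodes $j$ and $i$,*

$$e^{-\eta_i}\,\mathbf M_\beta(j,i)\ \le\ \bar{\mathbf H}_\beta(j,i)\ \le\ \sum_{r\ge1}a_r\,\mathbf M_{1/r}(j,i).$$

**Proof** Write $\mathbf K=\mathbf K_\beta$. Since $0\preceq\mathbf K\preceq\mathbf I$, we have $\mathbf K^2\preceq\mathbf K$. Hence $\sum_{v\ne i}\mathbf K(v,i)^2\le\beta-\beta^2$, that is, $\eta_i\le1$. The sum of the $a_r$ follows from $\sum_r r^2z^{r-1}=(1+z)/(1-z)^3$.

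Run the walk from $j$. Let $U$ be the set of nodes it visits strictly before its first visit to $i$, and let $N_i=|U|$. The walk first meets a set $Z$ at $i$ exactly when $i\in Z$ and $Z\cap U=\emptyset$. Apply this to $Z_\beta$ and to the set $R$ of the balanced scaling, both independent of the walk. By Lemma 1,

$$\bar{\mathbf H}_\beta(j,i)=\beta\,\mathbf E(1-\beta)^{N_i},\qquad \mathbf M_\beta(j,i)=\mathbf E\,\psi(U),\tag{3}$$

where, for a fixed set $U$ not containing $i$,

$$\psi(U)=\mathbf P(i\in R,\ R\cap U=\emptyset).$$

Fix such a set. Put $\mathbf B=(\mathbf I-\mathbf K)[U]$ and $x=(\mathbf K(v,i))_{v\in U}$. The matrix $\mathbf B$ is positive semi-definite, and its determinant is at least $\mathbf P(R=\{i\})>0$. So it is positive definite. Lemma 1 and the Schur determinant formula give

$$\begin{aligned}\psi(U)&=\det\mathbf B-\det(\mathbf I-\mathbf K)[U\cup\{i\}]\\&=(\beta+x^T\mathbf B^{-1}x)\det\mathbf B\ =\ \beta\det(\mathbf B+xx^T/\beta).\end{aligned}\tag{4}$$

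By Hadamard's inequality,

$$\psi(U)\le\beta\prod_{v\in U}\left(1-\beta+\frac{\mathbf K(v,i)^2}{\beta}\right)\le\beta(1-\beta)^{|U|}e^{\eta_i}.$$

Together with (3), this proves the left inequality.

In the other direction, (4) and the union bound give

$$\psi(U)\ge\beta\det\mathbf B=\beta\,\mathbf P(R\cap U=\emptyset)\ge\beta(1-\beta|U|)_+ .$$

Applying this at rate $t$, we obtain

$$\mathbf M_t(j,i)\ge t\,\mathbf E(1-tN_i)_+\tag{5}$$

for $t\in(1/m,1)$. Inequality (5) also holds for $t=1$, where both sides equal $I(i=j)$. It holds for $t\le1/m$ because the right side is at most $1/m$. Now for every integer $N\ge0$,

$$\sum_{r\ge1}\frac{a_r}{r}\left(1-\frac Nr\right)_+=\beta^3\sum_{r>N}(r-N)(1-\beta)^{r-1}=\beta(1-\beta)^N .$$

Multiply (5) at $t=1/r$ by $a_r$, sum over $r$, and use (3). This proves the right inequality. ■

The resulting universal constant $1/e$ is optimal. On a path with ends $1$ and $m$, we have $\bar{\mathbf H}_\beta(1,m)=\beta(1-\beta)^{m-1}$. As $\beta\downarrow1/m$, its ratio to $\mathbf M_\beta(1,m)$ tends to $(1-1/m)^{m-1}$, which tends to $1/e$ as $m$ grows.

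### 3.3 The learning curve and the balanced kernel

**Definition 2** *The cut of the balanced smoother at rate $t$ is*

$$\kappa(t)=\frac1m\sum_{j,i:\ y_i\ne y_j}\mathbf M_t(j,i).$$

**Corollary 1** *For every labeling, every $\beta\in(1/m,1)$ and every $t\in(0,1]$,*

$$e^{-1}\kappa(\beta)\ \le\ \bar\varepsilon(\beta)\ \le\ \frac{2\beta}{t}\,\kappa(t)+e^{-\beta/(2t)}.\tag{6}$$

*For $0<\gamma\le1$, let $\|h\|_\gamma=\sup_{1/m<\beta<1}(\beta m)^\gamma h(\beta)$. Then*

$$e^{-1}\|\kappa\|_\gamma\le\|\bar\varepsilon\|_\gamma\le6\,\|\kappa\|_\gamma.\tag{7}$$

**Proof** Both lower bounds follow by summing Theorem 2 over pairs with different labels.

For the upper bound in (6), split the first expectation in (3) according to whether $N_i\le1/(2t)$. By (5), that event contributes at most $(2\beta/t)\mathbf M_t(j,i)$. Almost surely, $N_1,\dots,N_m$ is a permutation of $0,\dots,m-1$. So the remaining contributions, summed over $i$, total at most

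$$\sum_{N>1/(2t)}\beta(1-\beta)^N\le e^{-\beta/(2t)}.$$

For (7), note that $\kappa(t)\le\|\kappa\|_\gamma(tm)^{-\gamma}$ on all of $(0,1]$. For $t\le1/m$ this follows from the limit in Theorem 1, and $\kappa(1)=0$. Theorem 2 then gives

$$(\beta m)^\gamma\bar\varepsilon(\beta)\le\|\kappa\|_\gamma\sum_ra_r(\beta r)^\gamma .$$

We have $\sum_ra_r\le2$ and $\sum_ra_r\beta r=1+4(1-\beta)+(1-\beta)^2\le6$. By Hölder's inequality, the last sum is at most $6$. ■

Thus the soft error obeys a bound $Cn^{-\gamma}$ in the expected number of labels $n=\beta m$ if and only if $\kappa$ does. The best values of $C$ agree within universal factors. This holds separately for each graph and each labeling, and no upper bound on the soft error can fall below $\kappa(\beta)/e$.

An additive term in (6) is necessary. Take two unit-weight cliques of size $m/2$ with different labels, and join them by a perfect matching with edge weight $w$. By symmetry and uniqueness, the $t$-balanced scaling is $s\mathbf I$. The eigenvalues of $\mathcal L$ are $0$, $2w$, and others that are at least $m/2$. Hence $tm=\mathrm{tr}\,\mathbf K_t\le2+2s$ and $\kappa(t)=w/(s+2w)$. For fixed $t\in(2/m,1)$, this tends to zero with $w$. But $\bar\varepsilon(\beta)$ does not, since one clique may receive all the labels.

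### 3.4 Approximation for a single training set

Theorem 2 concerns the mean over training sets. We next show when the output for one random training set is itself close to the balanced smoother. The proof uses the following variance bound, proved in Appendix B.

**Lemma 2** *For $g\in[0,1]^m$, we have $\mathrm{Var}\,(\mathbf H_{Z_\beta}g)_j\le\beta^{-1}\sum_i\bar{\mathbf H}_\beta(j,i)^2$.*

**Theorem 3** *Let $\beta\in(1/m,1)$, and put*

$$\xi_j=\frac1\beta\sum_i\mathbf M_\beta(j,i)^2,\qquad b_j=\sum_i\mathbf M_\beta(j,i)\,\eta_i .$$

*For every $g\in[0,1]^m$ and every node $j$,*

$$\mathbf E\left[\big((\mathbf H_{Z_\beta}g)_j-(\mathbf M_\beta g)_j\big)^2\right]\le\xi_j+3b_j .$$

**Proof** Let $x_i=e^{-\eta_i}\mathbf M_\beta(j,i)$. By Theorem 2, we can write

$$\bar{\mathbf H}_\beta(j,i)=x_i+z_i,\qquad\mathbf M_\beta(j,i)=x_i+z_i',\qquad z_i,z_i'\ge0 .$$

The rows of $\mathbf M_\beta$ sum to one, and those of $\bar{\mathbf H}_\beta$ sum to at most one. Therefore $\sum_iz_i\le\sum_iz_i'\le b_j\le1$. The bias $\sum_i(z_i-z_i')g_i$ thus has absolute value at most $b_j$.

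Since $x_i\le\bar{\mathbf H}_\beta(j,i)\le\beta$, we have $\bar{\mathbf H}_\beta(j,i)^2\le x_i^2+2\beta z_i$. By Lemma 2, the variance is at most $\xi_j+2b_j$. Adding the squared bias completes the proof. ■

The bound can be computed from the unlabeled graph, and it also controls predicted classes. Suppose that the largest entry in row $j$ of $\mathbf M_\beta\mathbf Y$ exceeds the others by $\Delta>0$. By Markov's inequality and a union bound, label propagation predicts that class except with probability at most $4K(\xi_j+3b_j)/\Delta^2$.

The next result gives a spectral condition under which the approximation error is small.

**Corollary 2** *Let $1/m<\beta\le1/2$, $n=\beta m$ and $1\le q<m$. Let $\mu$ be the $(q+1)$-th smallest eigenvalue of $\mathcal L_{\mathbf D}$, and let $\rho=d_{\max}/d_{\min}$ be the ratio of the extreme degrees. For every $g\in[0,1]^m$,*

$$\frac1m\,\mathbf E\,\|\mathbf H_{Z_\beta}g-\mathbf M_\beta g\|_2^2\le\frac{20\rho}{\mu}\cdot\frac qn+\frac{32\rho}{\mu^2}\cdot\frac nm .$$

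**Proof** We drop the subscript $\beta$. By (2), $\mathbf S\preceq2\beta\mathbf D$. The min-max principle then shows that the $(q+1)$-th smallest eigenvalue of $\mathcal L_{\mathbf S}$ is at least $\mu/(2\beta)$. As $\mathrm{tr}\,\mathbf K=n$, we obtain

$$\mathrm{tr}\,\mathbf K^2\le q+2\beta n/\mu .$$

The definitions give

$$\mathbf S_j\mathbf M(j,i)^2=\mathbf S_i\mathbf K(j,i)^2,\qquad\sum_j\mathbf S_j\mathbf M(j,i)=\mathbf S_i,\qquad\frac{\mathbf K^2(i,i)}{\beta}=\beta+(1-\beta)\eta_i\ge\eta_i .$$

Consequently,

$$\sum_j\mathbf S_j(\xi_j+3b_j)\le\frac4\beta\sum_i\mathbf S_i\mathbf K^2(i,i)\le8d_{\max}\left(q+\frac{2\beta n}\mu\right).\tag{8}$$

It remains to bound most $\mathbf S_j$ from below. Let $\Pi$ project onto the first $q$ eigenvectors of $\mathcal L_{\mathbf D}$, and put

$$\mathbf K'=\mathbf S^{1/2}(\mathbf S+\mathcal L+\mu\mathbf D^{1/2}\Pi\mathbf D^{1/2})^{-1}\mathbf S^{1/2}.$$

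The matrix being inverted dominates $\mu\mathbf D$, so $\mathbf K'(j,j)\le\mathbf S_j/(\mu d_{\min})$. Also, $0\preceq\mathbf K-\mathbf K'\preceq\mathbf I$, and this difference has rank at most $q$, hence trace at most $q$. So at most $2q/\beta$ nodes have $\mathbf K'(j,j)<\beta/2$. These nodes contribute at most $2q/n$ to the average squared error.

All other nodes have $\mathbf S_j\ge\mu\beta d_{\min}/2$. By Theorem 3 and (8), they contribute at most $\frac{16\rho}{\mu n}(q+2\beta n/\mu)$. Since $\mu\le2$ and $\rho\ge1$, the stated bound follows. ■

For fixed $q$, $\mu$ and $\rho$, the approximation is therefore asymptotically exact throughout the range $1\ll n\ll m$.

## 4 Generalization Analysis over All Normalizations

### 4.1 An oracle inequality over scalings

We now ask whether this implicit normalization is as good as the best explicit one in the bound of [1]. Let $\mathbf S$ be any scaling, and let $\mathbf T$ be a nonzero diagonal matrix with nonnegative entries. In this section,

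$$\mathbf K^{-1}=\mathbf S^{-1/2}(\mathbf T+\mathcal L)\mathbf S^{-1/2},\qquad\Gamma=\mathrm{tr}(\mathbf Y^T\mathbf K^{-1}\mathbf Y),\qquad\mathbf{tr}_p(\mathbf K)=\Big(\frac1m\sum_j\mathbf K(j,j)^p\Big)^{1/p}.$$

The choices $\mathbf T=\alpha\mathbf I$ and $\mathbf T=\alpha\mathbf S$ give the two forms of kernel used in [1]. In the notation there, $\Gamma=\sum_j\mathbf T_j/\mathbf S_j+\mathbf{cut}(\mathcal L_{\mathbf S},y)$.

For $\mathbf T=\alpha\mathbf I$, Theorem 2 of [1] states that suitably regularized least squares *with the kernel $\mathbf K$* has expected error at most

$$\left(p^{1/(p+1)}+p^{-p/(p+1)}\right)\left(\frac{16\,\Gamma\,\mathbf{tr}_p(\mathbf K)}{n}\right)^{p/(p+1)}.\tag{9}$$

One method without parameters satisfies all of these bounds together, with a smaller constant.

**Theorem 4** *For $1\le n<m$ and $0<\beta<1$, unnormalized label propagation satisfies*

$$\mathbf E_{Z_n}\frac1{m-n}\sum_{j\notin Z_n}\mathbf{err}(\hat f_j(Z_n),y_j)\le\inf_{\mathbf S,\mathbf T,p}\left(\frac{2\,\Gamma\,\mathbf{tr}_p(\mathbf K)}{n+1}\right)^{p/(p+1)},$$

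$$\bar\varepsilon(\beta)\le\inf_{\mathbf S,\mathbf T,p}\left(\frac{\Gamma\,\mathbf{tr}_p(\mathbf K)}{\beta m}\right)^{p/(p+1)}.$$

*The infima range over $p\in(0,\infty]$ and all $\mathbf S,\mathbf T$ as above, which may depend on $y$.*

The proof rests on a deterministic leave-one-out inequality. Expressing leave-one-out predictions through an inverse kernel matrix is classical (see, for example, [16]). Here the signs of that matrix allow us to bound one predictor using the kernel of another.

**Lemma 3** *For all $\mathbf S,\mathbf T$ as above and every $U\subseteq V$,*

$$\sum_{j\in U}\frac{\varepsilon_j(U\setminus\{j\})}{\mathbf K(j,j)}\le\Gamma .$$

**Proof** The left side vanishes when $|U|\le1$, so assume $|U|\ge2$. Let $\mathbf A=\mathbf T+\mathcal L$, which is positive definite. Let $\mathbf B=(\mathbf A^{-1}[U])^{-1}$ be its Schur complement onto $U$. We use three standard properties:

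- $\mathbf B(j,j)\ge1/\mathbf A^{-1}(j,j)$.
- $x_U^T\mathbf Bx_U\le x^T\mathbf Ax$ for all $x$.
- $(\mathbf Ax)_U=\mathbf Bx_U$ whenever $\mathbf Ax$ vanishes off $U$.

Kill the random walk, before each step from a node $v$, with probability $\mathbf T_v/(\mathbf T_v+\deg_v)$. Fix distinct $i,j\in U$. Let $h_v$ be the probability that the killed walk from $v$ reaches $U\setminus\{j\}$ and first does so at $i$. Then $\mathbf Ah$ vanishes off $U\setminus\{j\}$. The third property gives $\mathbf B(j,j)h_j+\mathbf B(j,i)=0$. Killing only decreases hitting probabilities, so

$$0\le-\frac{\mathbf B(j,i)}{\mathbf B(j,j)}\le\mathbf H_{U\setminus\{j\}}(j,i).$$

Sum this over the nodes $i\in U\setminus\{j\}$ with $y_i=y_j$, and subtract from one. We get

$$\mathbf B(j,j)\,\varepsilon_j(U\setminus\{j\})\le\sum_{i\in U:\ y_i=y_j}\mathbf B(j,i),$$

where the sum now includes $i=j$.

Put $u_j=\mathbf S_j^{-1/2}$. The first property gives $1/\mathbf K(j,j)\le u_j^2\mathbf B(j,j)$. Since $\mathbf B$ is symmetric with nonpositive off-diagonal entries,

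$$\sum_{j\in U}\frac{\varepsilon_j(U\setminus\{j\})}{\mathbf K(j,j)}\le\sum_{i,j\in U:\ y_i=y_j}\mathbf B(j,i)\,\frac{u_i^2+u_j^2}2\le\sum_{i,j\in U:\ y_i=y_j}\mathbf B(j,i)\,u_iu_j .$$

The last expression is the sum of $x_U^T\mathbf Bx_U$ over the columns $x$ of $\mathbf S^{-1/2}\mathbf Y$. By the second property, it is at most $\Gamma$. ■

**Proof of Theorem 4** Fix $\mathbf S,\mathbf T$ and $p<\infty$. The case $p=\infty$ follows by taking a limit. Suppose that numbers $x_j\in[0,1]$ satisfy $\sum_{j\in U}x_j/\mathbf K(j,j)\le C$. By Hölder's inequality,

$$\sum_{j\in U}x_j\le\sum_{j\in U}x_j^{p/(p+1)}\le C^{p/(p+1)}\Big(\sum_{j\in U}\mathbf K(j,j)^p\Big)^{1/(p+1)}.$$

If $U$ is random and contains each node with probability $\nu/m$, Jensen's inequality gives

$$\frac1\nu\,\mathbf E\sum_{j\in U}x_j\le\left(\frac{C\,\mathbf{tr}_p(\mathbf K)}\nu\right)^{p/(p+1)}.\tag{10}$$

For the first claim, take $U=Z_{n+1}$ and $x_j=\mathbf{err}(\hat f_j(U\setminus\{j\}),y_j)$. Lemma 3 allows $C=2\Gamma$. By exchangeability, the left side of (10) is the expected test error.

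For the second claim, take $U=Z_\beta$, $x_j=\varepsilon_j(U\setminus\{j\})$ and $C=\Gamma$. A labeled node has zero soft error, so by independence the left side of (10) equals $\bar\varepsilon(\beta)/(1-\beta)$. ■

By (6), $\kappa(\beta)$ is at most $e$ times the second infimum in Theorem 4. The balanced scaling is computed without labels, yet its cut is controlled by the bound of every other scaling, for every labeling.

### 4.2 Pure components of unequal size

Following [1], a *pure component* is a connected induced subgraph on which $y$ is constant.

**Corollary 3** *Partition $V$ into pure components $V_1,\dots,V_q$. Let $\partial_\ell$ be the total weight of the edges leaving $V_\ell$. Let $\lambda_\ell$ be the second smallest Laplacian eigenvalue of the subgraph induced by $V_\ell$, with $\lambda_\ell=\infty$ for a single node. Then label propagation satisfies*

$$\mathbf E_{Z_n}\frac1{m-n}\sum_{j\notin Z_n}\mathbf{err}(\hat f_j(Z_n),y_j)\le\frac2{n+1}\sum_{\ell=1}^q\left(1+\sqrt{\partial_\ell/\lambda_\ell}\right)^2 .$$

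**Proof** Choose $\alpha_\ell>0$. For $j\in V_\ell$, set $\mathbf T_j=\alpha_\ell/|V_\ell|$ and $1/\mathbf S_j=1/\alpha_\ell+1/\lambda_\ell$. Deleting the edges between components increases $(\mathbf T+\mathcal L)^{-1}$ in the semi-definite order. Diagonalizing each remaining block gives $(\mathbf T+\mathcal L)^{-1}(j,j)\le1/\alpha_\ell+1/\lambda_\ell$. Hence $\mathbf K(j,j)\le1$.

An edge inside a component contributes nothing to $\Gamma$. An edge $\{i,j\}$ between components contributes at most $w_{i,j}(1/\mathbf S_i+1/\mathbf S_j)$. Therefore

$$\Gamma\le\sum_\ell(\alpha_\ell+\partial_\ell)(1/\alpha_\ell+1/\lambda_\ell).$$

Apply Theorem 4 with $p=\infty$, and take the infimum over each $\alpha_\ell$. ■

The rate $q/n$ for well separated components therefore requires neither explicit normalization nor comparable sizes. Each component contributes only the ratio of its own boundary to its own connectivity.

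For example, take unit-weight pure cliques of sizes $N^2$, $N^2$ and $N$. Give the two large cliques different labels and join them by a perfect matching. Attach the small clique by one edge. Corollary 3 gives $O(1/n)$, uniformly in $N$. The fast-rate bound of [1] for the unnormalized Laplacian contains the factor $m/m_1\ge2N$. The quantity in the cover bounds of [6, 7], covering number plus cut times resistance diameter, is also at least $N$. Indeed, the cut is at least $N^2$, and distinct nodes of the small clique are at resistance $2/N$.

### 4.3 Noisy labels

Interpolation need not average out noise. On a path, for instance, each prediction depends on at most two labels. Applying the balanced smoother explicitly avoids this problem.

Suppose that we observe labels $\tilde y_i$ on $Z_\beta$, independent of each other and of $Z_\beta$. Assume that for some $\tau\in(0,1]$,

$$\mathbf P(\tilde y_i=y_i)-\mathbf P(\tilde y_i=k)\ge\tau\qquad\text{for all }i\text{ and all }k\ne y_i .$$

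In the manner of label spreading [18], define the scores

$$\tilde f_{j,k}=\sum_{i\in Z_\beta}\mathbf M_t(j,i)\,I(\tilde y_i=k).$$

**Theorem 5** *For every $t\in(1/m,1)$,*

$$\mathbf E\,\frac1m\sum_j\mathbf{err}(\tilde f_j,y_j)\le\frac{4e}\tau\,\bar\varepsilon(t)+K\exp\left(-\frac{\tau^2\beta}{16t}\right),$$

*where $\bar\varepsilon$ is the learning curve of label propagation with noiseless labels.*

**Proof** Let $\kappa_j=\sum_{i:y_i\ne y_j}\mathbf M_t(j,i)$. By Markov's inequality and (6), the fraction of nodes with $\kappa_j>\tau/4$ is at most $4e\bar\varepsilon(t)/\tau$.

Fix any other node $j$ and a class $k\ne y_j$. Then $\tilde f_{j,y_j}-\tilde f_{j,k}=\sum_iX_i$, where $X_i$ is the contribution of node $i$. The $X_i$ are independent, and $|X_i|\le\mathbf M_t(j,i)\le t$. Moreover,

$$\sum_i\mathbf EX_i\ge\beta\big(\tau(1-\kappa_j)-\kappa_j\big)\ge\frac{\beta\tau}2,\qquad\sum_i\mathbf EX_i^2\le\beta t .$$

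Let $s=\tau/(4t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbf P\Big(\sum_iX_i\le0\Big)\le\prod_i\mathbf Ee^{-sX_i}\le e^{-s\beta\tau/2+s^2\beta t}=e^{-\tau^2\beta/(16t)}.$$

A union bound over $k$ completes the proof. ■

Let $n=\beta m\ge1$ and take $t=\tau^2\beta/(16\ln(Kn))$, provided that this exceeds $1/m$. Theorems 4 and 5 then bound the expected error by

$$\frac{4e}\tau\ \inf_{\mathbf S,\mathbf T,p}\left(\frac{16\,\Gamma\,\mathbf{tr}_p(\mathbf K)\ln(Kn)}{\tau^2n}\right)^{p/(p+1)}+\frac1n .$$

## 5 Conclusion

Repeated $\mathbf K$-scaling converges on every connected graph. Its limit describes the mean of unnormalized label propagation entry by entry, and its cut bounds the learning curve from both sides. Label propagation also attains the normalized cut bound of every scaling. A reduction of (9) obtained by changing the scaling is therefore already a guarantee for the unnormalized method.

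These results do not imply that explicit normalization never helps. The lower bounds in Corollary 1 concern the soft error, and the classification error can be smaller. We have not treated dimension reduction, with which [1] reported its best experimental results, and we have not tested the balanced scaling on data.

## A Proof of Lemma 1

For $U\subseteq V$, let $\mathbf B_U=\mathbf I_U\mathbf S+(\mathbf I-\mathbf I_U)\mathcal L$. Then

$$\det\mathbf B_U=\det\mathcal L[V\setminus U]\prod_{j\in U}\mathbf S_j .$$

This is zero for $U=\emptyset$, and positive otherwise because $G$ is connected. Multilinearity in the rows gives $\det(\mathbf S+\mathcal L)=\sum_U\det\mathbf B_U$, which proves the first claim.

The same expansion, with the entries of $\mathbf S$ on $U$ set to zero, gives

$$\mathbf P(R\cap U=\emptyset)=\frac{\det(\mathbf S+\mathcal L-\mathbf S\mathbf I_U)}{\det(\mathbf S+\mathcal L)}=\det(\mathbf I-\mathbf M\mathbf I_U)=\det(\mathbf I-\mathbf M)[U].$$

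This equals $\det(\mathbf I-\mathbf K)[U]$, since $\mathbf M$ and $\mathbf K$ are conjugate by a diagonal matrix.

For the last claim, fix a vector $g$. The vector $\mathbf Mg$ solves $(\mathbf S+\mathcal L)x=\mathbf Sg$. For nonempty $U$, the vector $\mathbf H_Ug$ solves $\mathbf B_Ux=\mathbf I_U\mathbf Sg$. The augmented matrix of the first system is $[\mathbf S\mid\mathbf Sg]+[\mathcal L\mid0]$. Expanding the numerator in Cramer's rule by multilinearity in these rows gives

$$\det(\mathbf S+\mathcal L)\,(\mathbf Mg)_j=\sum_{U\ne\emptyset}\det\mathbf B_U\ (\mathbf H_Ug)_j .$$

The term $U=\emptyset$ drops out because its matrix has a zero column. Dividing by $\det(\mathbf S+\mathcal L)$ gives $\mathbf M=\mathbf E\,\mathbf H_R$. ■

## B Proof of Lemma 2

The argument adapts the resampling proof of the decision tree inequality in [11], with the random walk as the decision tree.

Write $Z=Z_\beta$, $F(Z)=(\mathbf H_Zg)_j$ and $h_i=\bar{\mathbf H}_\beta(j,i)$. Run a walk from $j$, independent of $Z$. Let $U$ be the set of nodes visited up to and including the first node of $Z$, and let $\phi$ be the value of $g$ at that node. If $Z=\emptyset$, put $U=V$ and $\phi=0$. Then

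$$\mathbf E[\phi\mid Z]=F(Z),\qquad\mathbf P(i\in U)=h_i/\beta,\qquad\mathbf P(i\in Z\cap U)=h_i .$$

Let $Z'$ be an independent copy of $Z$, and put $\tilde Z=(Z\setminus U)\cup(Z'\cap U)$. Given the walk, whether $U$ equals a specified set depends only on the restriction of $Z$ to that set. Hence $\tilde Z$ has the law of $Z$ and is independent of $(U,Z\cap U)$, and so also of $\phi$. It follows that

$$\mathrm{Var}\,F(Z)=\mathbf E\left[(\phi-\tfrac12)\big(F(Z)-F(\tilde Z)\big)\right]\le\tfrac12\,\mathbf E\,|F(Z)-F(\tilde Z)| .\tag{11}$$

The sets $Z$ and $\tilde Z$ agree outside $U$. If both are empty, the difference in (11) is zero. Otherwise, run a second walk from $j$ until it meets $Z\cup\tilde Z$. If this happens outside $U$, that walk first meets $Z$ and $\tilde Z$ at the same node. Since $g\in[0,1]^m$,

$$|F(Z)-F(\tilde Z)|\le\sum_{i\in U}\mathbf H_{Z\cup\tilde Z}(j,i)\le\sum_{i\in U}\mathbf H_{\tilde Z}(j,i)+\sum_{i\in Z\cap U}\mathbf H_{\tilde Z\cup\{i\}}(j,i).$$

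We have $\mathbf E\,\mathbf H_{\tilde Z}(j,i)=h_i$ and $\mathbf E\,\mathbf H_{\tilde Z\cup\{i\}}(j,i)=h_i/\beta$. By independence, each of the last two sums has expectation $\sum_ih_i^2/\beta$. Substituting in (11) proves the lemma. ■
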